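# Online Clustering under Every Norm via Faithful Rounding on Two Time Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can $k$ centers serve a group that has not yet arrived? In online $k$-clustering, a learner places $k$ centers in an $n$-point metric and then finds out whom it must serve. It pays a norm of their distances to the centers, plus the cost of moving the centers, and it is compared with the best fixed placement. The known ratios for efficient learners are $O(k)$ for $\ell_p$ costs with free movement, and $O(\log n)$ for $\ell_1$ costs with paid movement.

We give a polynomial-time learner with ratio $O(k^{(1-1/p)/2})$ for every sequence of $p$-concave monotone norms, a class that contains $\ell_p$. The ratio is $O(\sqrt k)$ for arbitrary monotone norms and $O(1)$ for $k$-median. The guarantee includes movement, holds on every interval of time, and has an additive term independent of the number of rounds. We also prove that the exponent is optimal for every $p$ when the norms are accessed through an oracle. The lower bound needs no complexity assumption.

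## 1 Introduction

Centers often have to be placed before the demand for them is known. Consider a county that runs $k$ mobile clinics. It parks them each morning, and a different group of patients turns up each day. A day may be judged by the total distance the patients travel, by the longest trip, or by the average trip in the worst-served community. Relocating a clinic also has a price.

With unlimited computation, the county can treat each placement as an expert and do almost as well as the best one [14]. Fotakis, Piliouras and Skoulakis [8] asked what is possible in polynomial time. When a day's cost is the $\ell_p$ norm of the distances of at most $r$ clients, they obtained ratio $O(\min\{k,r\})$, with free movement. Christou, Skoulakis and Cevher [6] charged for movement and obtained $O(\log n)$ for $p=1$. Two questions remained. Is the linear dependence on $k$ necessary? Does paying for movement rule out a constant ratio for $p=1$?

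Our starting point is an idea from the work of Abbasi, Bhaskara and Venkatasubramanian [1] on fair clustering. They call a rounding of a fractional clustering *faithful* if it approximately preserves the connection cost of every single point. Such a rounding protects all demographic groups at once. They show that filtering is $(2/\epsilon)$-faithful if it may open $k/(1-\epsilon)$ centers.

A faithful rounding never looks at the groups, so it also protects groups that arrive later. The obstacle is the surplus centers. We keep about $\sqrt k$ of them on a slowly changing shortlist. A second, faster learner decides which members of the shortlist stay closed.

### 1.1 Our contributions

Theorems 9 and 11 give the following ratios. All of ours include moving costs.

| Cost of a round | Earlier ratio | This paper |
|---|---|---|
| $\ell_1$ ($k$-median) | $O(\log n)$, paid movement [6] | $O(1)$ |
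| $\ell_p$ | $O(k)$, free movement [8] | $O(k^{(1-1/p)/2})$ |
| $\ell_\infty$ ($k$-center) | $O(k)$, free movement [8] | $O(\sqrt k)$ |
| any monotone norm | none that we know of | $O(\sqrt k)$ |

Over $T$ rounds, the additive terms in [6, 8] grow like $\sqrt T$. Ours does not depend on $T$, and for bounded costs it depends on $n$ only through $\log n$.

Our second contribution is a matching lower bound. For $p$-concave norms given by an oracle, every efficient learner has ratio $\Omega((k/\log k)^{(1-1/p)/2})$ (Corollary 15). This determines the optimal ratio for each such class up to a factor $O(\sqrt{\log k})$. The hard norms are not $\ell_p$ norms. For explicit $\ell_p$ costs with $p>1$, we match the best offline ratio that we know of, but we do not prove it optimal.

### 1.2 Related Work

The closest works are [8] and [6]. The first runs a no-regret algorithm on fractional clusterings and rounds in every round. The second embeds the metric into trees. Hebbar, Ge, Kumar and Panigrahi [10] use online learning to obtain a constant ratio with sublinear regret for sequences of $k$-median instances. Coester, Huang and Mitzenmacher [7] study clustering with movement costs against a different benchmark, an offline optimum that may itself move.

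With $\ell_p$ costs, finding the best fixed placement is the $(p,1)$-fair clustering problem of Chlamtáč, Makarychev and Vakilian [5]. The exponent $(1-1/p)/2$ first appears in their offline algorithm, which uses a strengthened convex program written with all the groups in hand.

Our rounding combines the filtering of Lin and Vitter [16], in the form used in [1], with the nearest-neighbor forest of Charikar, Guha, Tardos and Shmoys [3]. Per-point guarantees in expectation are due to Charikar and Li [4], and Harris et al. [9] study per-point guarantees in probability. Our fractional learner is a Winnow-style update [17] with fixed share [11]. Our lower bound adapts the hidden-set argument of Svitkina and Fleischer [18] for submodular minimization. The main new step is Lemma 12, which lets two learners be stacked so that their ratios add instead of multiplying.

## 2 Online Clustering

Let $(X,d)$ be a metric space with $n$ points and diameter $D$, and let $1\le k<n$. For a nonempty $C\subseteq X$, write $d_C$ for the vector $(d(u,C))_{u\in X}$. Balls $B(u,\rho)$ are closed. Powers and inequalities of vectors are coordinatewise.

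A *norm* in this paper is a function $f:\mathbb R_{\ge0}^X\to\mathbb R_{\ge0}$ that is monotone, positively homogeneous and subadditive. It need not be symmetric, and it may ignore some coordinates. An *oracle* for $f$ is a fixed map that takes $v\ge0$ to a vector $w\ge0$ with
$$\langle w,v\rangle=f(v),\qquad \langle w,v'\rangle\le f(v')\quad\text{for all }v'\ge0 .$$
Running time counts arithmetic operations and oracle calls.

**Definition 1 (Online $k$-clustering).** A sequence of norms $f_1,f_2,\dots$ is fixed in advance and hidden from the learner. The learner knows a price $\gamma\ge0$ and a bound $G>0$ with $f_t(D\mathbf 1)\le G$ for all $t$. In round $t$ it chooses a set $C_t$ of $k$ centers, then receives an oracle for $f_t$, and pays
$$\mathrm{cost}_t=f_t(d_{C_t})+\gamma\cdot\mathrm{move}(C_{t-1},C_t).$$
Here $\mathrm{move}$ is the cost of a cheapest matching between the two sets, and $C_0$ is arbitrary. For an interval $I$ of rounds, let
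$$\mathrm{OPT}(I)=\min_{|C|=k}\sum_{t\in I}f_t(d_C).$$
The learner has *ratio* $\kappa$ and *additive term* $K$ on $I$ if $\mathbb E\sum_{t\in I}\mathrm{cost}_t\le\kappa\,\mathrm{OPT}(I)+K$.

Any change of centers costs at most $\gamma kD$. Whenever our algorithms produce fewer than $k$ centers, we pad the set by a fixed rule. This can only decrease distances.

### 2.1 Measuring the cost of a round

We classify norms by a standard notion from the theory of Banach lattices [15].

**Definition 2 ($p$-concavity).** For $1\le p\le\infty$, a norm $f$ is *$p$-concave* if for all $v_1,\dots,v_m\ge0$,
$$\Big(\sum_i f(v_i)^p\Big)^{1/p}\le f\Big(\big(\textstyle\sum_i v_i^p\big)^{1/p}\Big).$$
For $p=\infty$, both power sums are read as maxima.

The $\ell_p$ norm of the distances of a multiset of clients is $p$-concave, with equality. Every norm is $\infty$-concave, by monotonicity. In particular this covers the fair objective of [1], the largest average distance among a collection of groups.

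**Lemma 3.** *Let $f$ be $p$-concave.*

*(a) If $\xi\ge0$ is a random vector with finite support, then $\mathbb E f(\xi)\le f\big((\mathbb E\,\xi^p)^{1/p}\big)$.*

*(b) If $v_1,\dots,v_m\ge0$ have disjoint supports, then $\sum_i f(v_i)\le m^{1-1/p}f(\sum_i v_i)$.*

*Proof.* For (a), apply the definition to the vectors $\Pr[\xi=v]^{1/p}\,v$, with $v$ in the support, and use $\mathbb Ef(\xi)\le(\mathbb Ef(\xi)^p)^{1/p}$. For (b), use Hölder's inequality and the identity $(\sum_i v_i^p)^{1/p}=\sum_i v_i$. ∎

### 2.2 What standard methods give

A *fractional clustering* of a finite metric space $Y$ is a vector $y\in\mathbb R_{\ge0}^Y$ with total mass $k$. The fractional connection cost of $u$ is $\int_0^\infty(1-y(B(u,\rho)))_+\,d\rho$.

The standard approach learns $y$ and rounds it. For $p=1$, this gives a constant ratio when movement is free. Batching the rounds [2] preserves that ratio under moving costs, but raises the additive term to order $T^{2/3}$. For larger $p$, the gap example of [1] shows a more serious limit.

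**Observation 4.** *The $\ell_p$ cost of every set of $k$ centers can be $(k+1)^{1-1/p}$ times that of a fractional clustering.*

*Proof.* Take $k+1$ clients at mutual distance $1$, and set $y_u=k/(k+1)$. Each fractional connection cost is $1/(k+1)$, so their $\ell_p$ norm is $(k+1)^{1/p-1}$. Every set of $k$ centers has cost $1$. ∎

Our goal is the square root of this gap, so comparing with the fractional cost alone cannot suffice.

## 3 Rounding and learning fractional clusterings

### 3.1 A rounding that is faithful at every radius

Fix a fractional clustering $y$ of $Y$ and a parameter $0<\epsilon\le1/4$. Write $[x]_\epsilon=x$ if $x>\epsilon$, and $[x]_\epsilon=0$ otherwise. This function is nondecreasing. Define
$$\Delta(u,\rho)=\big[1-y(B(u,\rho))\big]_\epsilon,\qquad \rho_u=\min\{\rho\ge0:\Delta(u,\rho)=0\},\qquad R_u=\int_0^\infty\Delta(u,\rho)\,d\rho .$$
Note that $\rho_u$ is at most the diameter of $Y$, and that $R_u\ge\epsilon\rho_u$.

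**Theorem 5.** *In polynomial time, one can sample a nonempty set $S=\mathrm{Round}(y,\epsilon)\subseteq Y$ with $|S|\le k+\lfloor4\epsilon k\rfloor$ such that*
$$\Pr[d(u,S)>8\rho]\le4\Delta(u,\rho)\qquad\text{for all }u\in Y,\ \rho\ge0. \tag{1}$$

We will see that this single inequality gives both of the following properties from [1].

**Definition 6 (Faithful rounding).** A rounding is *$c$-faithful* if, for each $u$, the distance $d(u,S)$ is always at most $c$ times the fractional connection cost of $u$. It is *$c$-faithful in expectation* if the same bound holds for $\mathbb E\,d(u,S)$.

*Proof of Theorem 5.* Let $z=\lfloor4\epsilon k\rfloor$, and let $\tau_u$ be the least radius with $y(B(u,\tau_u))\ge3/4$. If $\rho<\tau_u$, then $4\Delta(u,\rho)>1$ and (1) is trivial. So we only need to consider $\rho\ge\tau_u$.

*Filtering.* Scan the points by nondecreasing $\tau_u$. Keep $u$ if it is farther than $2\tau_u$ from every point kept so far, and let $P$ be the set of kept points. Distinct $a,a'\in P$ satisfy $d(a,a')>2\max(\tau_a,\tau_{a'})$, and every $u$ is within $2\tau_u$ of $P$. If $|P|\le k+z$, output $P$, and (1) holds.

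Otherwise, for $a\in P$, let $\delta_a=d(a,P\setminus\{a\})$ and $U_a=\{v\in Y:d(a,v)<\delta_a/2\}$. These sets are disjoint, and $U_a\supseteq B(a,\tau_a)$. Hence $y(U_a)\ge3/4$ and $|P|\le4k/3$.

Put $b_a=[1-y(U_a)]_\epsilon\le1/4$. Since $|P|-k\ge z+1>4\epsilon k\ge2\epsilon|P|$, we have
$$\sum_{a\in P}b_a\ \ge\ \sum_{a\in P}\big(1-y(U_a)-\epsilon\big)\ \ge\ |P|-k-\epsilon|P|\ \ge\ \frac{|P|-k}{2}.$$

*Deleting.* Order the pairs of $P$ by distance, breaking ties in a fixed way. Join each point to its nearest neighbor under this order. The resulting graph is a forest, because the largest edge of a cycle would be chosen by neither endpoint. Two-color the forest, and let $P_1$ be the color class with the larger total $b(P_1)$.

Let $m=|P|-k-z$. Then $b(P_1)\ge m/4$. The numbers $\pi_a=mb_a/b(P_1)$, for $a\in P_1$, therefore sum to $m$ and satisfy $\pi_a\le4b_a\le1$.

Partition $[0,m)$ into half-open intervals of lengths $\pi_a$, and draw $\theta$ uniformly from $[0,1)$. Delete $a$ if its interval meets $\theta+\mathbb Z$. This deletes exactly $m$ points, and it deletes $a$ with probability $\pi_a$. Output the remaining set $S$. The nearest neighbor of a deleted point has the other color, so $d(a,S)\le\delta_a$ for all $a\in P$.

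*The guarantee.* Fix $u$ and $\rho\ge\tau_u$, and take $a\in P$ with $d(u,a)\le2\rho$. If $\delta_a\le6\rho$, then $d(u,S)\le8\rho$ always. Otherwise $B(u,\rho)\subseteq B(a,3\rho)\subseteq U_a$, so $b_a\le\Delta(u,\rho)$. The event $d(u,S)>8\rho$ requires the deletion of $a$, which has probability at most $4b_a$. ∎

**Corollary 7.** *If $Y=X$ and $f$ is $p$-concave, then $\mathbb Ef(d_S)\le32\,(4\epsilon)^{-(1-1/p)}f(R)$.*

*Proof.* Integrating (1) gives $\mathbb E\,d(u,S)\le32R_u$. Taking $\rho=\rho_u$ in (1) gives $d(u,S)\le8R_u/\epsilon$ with probability one. Thus the rounding is $32$-faithful in expectation and $(8/\epsilon)$-faithful. Together, the two bounds give
$$\big(\mathbb E\,d(u,S)^p\big)^{1/p}\le(8R_u/\epsilon)^{1-1/p}(32R_u)^{1/p}=32\,(4\epsilon)^{-(1-1/p)}R_u .$$
Now apply Lemma 3(a). ∎

### 3.2 A fractional learner that seldom moves

The learner $\mathcal L(Y,\epsilon,H)$ maintains a distribution $\mu$ on $Y$, initially uniform, and plays $y=k\mu$. In each round it receives a *complaint*. This is a finite list of sets $B\subseteq Y$, each with $y(B)<1-\epsilon$, together with weights $\nu(B)\ge0$ of total at most $H$. For the complaint of round $t$, define
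$$\mathrm{frac}_t=\sum_B\nu(B)\,(1-y(B)),\qquad \mathrm{miss}_t(C)=\sum_{B:\,B\cap C=\emptyset}\nu(B).$$

The learner works in *epochs*. An epoch ends after the first round in which its accumulated weight reaches $H$, so its weight is less than $2H$. At that point, let $x_v\in[0,1]$ be the weight of the epoch's sets that contain $v$, divided by $2H$. The learner updates
$$\mu_v\leftarrow(1-s)\,\frac{\mu_v(1+\epsilon x_v)}{1+\epsilon\langle\mu,x\rangle}+\frac{s}{|Y|},\qquad\text{where } s=\frac{\epsilon^2}{16k}.$$
We write $\mathrm{frac}(I)$ and $\mathrm{miss}(I,C)$ for sums over the rounds of $I$.

**Lemma 8.** *For every interval $I$ and every nonempty $C\subseteq Y$ with $|C|\le k$,*
$$\mathrm{frac}(I)\le4\,\mathrm{miss}(I,C)+\frac{9Hk}{\epsilon}\ln\frac{16k|Y|}{\epsilon^2}.$$
*Moreover, at most $1+\mathrm{frac}(I)/(\epsilon H)$ epochs end in $I$.*

*Proof.* A completed epoch contained in $I$ contributes at least $\epsilon H$ to $\mathrm{frac}(I)$. At most one other epoch ends in $I$. This proves the second claim.

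Let $V$, $\Phi$ and $M$ be the total weight, the total of $\mathrm{frac}_t$ and the total of $\mathrm{miss}_t(C)$ over the completed epochs contained in $I$. There are at most $V/H$ such epochs, and $\Phi\ge\epsilon V$. Each update increases $\ln\mu_v$ by at least
$$-2s+\epsilon(1-\epsilon/2)\,x_v-\epsilon\langle\mu,x\rangle .$$

Over these epochs, the terms $\langle\mu,x\rangle$ sum to $(V-\Phi)/(2Hk)$. The sets that meet $C$ have weight $V-M$, so for some $v\in C$ the terms $x_v$ sum to at least $(V-M)/(2Hk)$. Also, $s/|Y|\le\mu_v\le1$ at all times. Summing the increases for this $v$ and multiplying by $2Hk/\epsilon$ gives
$$\frac{2Hk}{\epsilon}\ln\frac{|Y|}{s}\ \ge\ -\frac{\epsilon V}{4}+\Big(1-\frac\epsilon2\Big)(V-M)-(V-\Phi)\ \ge\ \Phi-M-\frac{3\epsilon V}{4}\ \ge\ \frac\Phi4-M .$$

The other rounds of $I$ lie in at most two epochs. They add at most $4H\le(Hk/\epsilon)\ln(|Y|/s)$ to $\mathrm{frac}(I)$. ∎

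**Complaints from penalties.** Let $Y\subseteq X$. Suppose each $u\in Y$ has a continuous nondecreasing *penalty* $h_u$ with $h_u(0)=0$. For consecutive distinct values $\rho<\rho'\le\rho_u$ among the distances from $u$ to points of $Y$, list the ball $B(u,\rho)$ of $Y$ with weight $h_u(\rho')-h_u(\rho)$. Every listed ball has mass below $1-\epsilon$. The resulting list satisfies
$$\text{total weight}\le\sum_uh_u(D),\qquad \mathrm{frac}=\sum_u\int_0^\infty\Delta(u,\rho)\,dh_u(\rho),\qquad \mathrm{miss}(C)\le\sum_uh_u(d(u,C)). \tag{2}$$
Integrating (1) against $dh_u$ shows that $S=\mathrm{Round}(y,\epsilon)$ satisfies
$$\mathbb E\sum_uh_u\big(d(u,S)/8\big)\le4\,\mathrm{frac}. \tag{3}$$

For $Y=X$, we define the *linear complaint* of round $t$ as follows. Query the oracle of $f_t$ at the current vector $R$, obtain $w$, and use the penalties $h_u(\rho)=w_u\rho$. By (2),
$$\text{total weight}\le G,\qquad \mathrm{frac}_t=f_t(R),\qquad \mathrm{miss}_t(C)\le f_t(d_C). \tag{4}$$

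### 3.3 Online $k$-median with moving costs

**Theorem 9.** *For $1$-concave norms, there is a polynomial-time learner that has, on every interval, ratio $132$ and additive term $O\big(k^2(G+\gamma k^2D)\log n\big)$.*

*Proof.* Run $\mathcal L(X,\epsilon,H)$ on the linear complaints, with $\epsilon=1/(5k)$ and $H=G+5\gamma k^2D$. At the start of each epoch, draw $\mathrm{Round}(y,\epsilon)$ and play it throughout the epoch. It has at most $k$ points, because $\lfloor4\epsilon k\rfloor=0$.

Neither the epochs nor the vectors $y$ depend on these draws. By Corollary 7 and (4), the expected connection cost on $I$ is at most $32\,\mathrm{frac}(I)$.

The centers change in at most $2+\mathrm{frac}(I)/(\epsilon H)$ rounds of $I$. Since $\gamma kD\le\epsilon H$, movement costs at most $2\gamma kD+\mathrm{frac}(I)$. Finally, Lemma 8 and (4) give $\mathrm{frac}(I)\le4\,\mathrm{OPT}(I)+O(Hk^2\log n)$. ∎

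**Remark 10 ($k$-means).** Suppose a round costs $\sum_uw_u\,d(u,C_t)^2$, with $\sum_uw_uD^2\le G$. Use the penalties $h_u(\rho)=w_u\rho^2$. By (3), the expected connection cost is at most $256\,\mathrm{frac}_t$, and the same proof gives a constant ratio.

## 4 General norms

Throughout this section, $\alpha=k^{(1-1/p)/2}$.

**Theorem 11.** *For every $1\le p\le\infty$, there is a learner that takes $\mathrm{poly}(n)$ time per round and has the following guarantee. For every sequence of $p$-concave norms and every interval $I$,*
$$\mathbb E\sum_{t\in I}\mathrm{cost}_t\ \le\ 2444\,\alpha\,\mathrm{OPT}(I)+O\big(\alpha k^5(G+\gamma kD)\log(2k)\log n\big).$$

With $\epsilon=1/(4\sqrt k)$, Corollary 7 loses a factor $O(\alpha)$ and produces a shortlist $S$ of at most $k+\sqrt k$ centers. It remains to choose $k$ of them.

### 4.1 Pricing the closure of a center

Let $\sigma(u)$ be a nearest point of $S$ to $u$. The *cell* of $a\in S$ is $\sigma^{-1}(a)$. We will charge each cell separately. This may overstate the norm greatly, but a choice of $k$ centers from $S$ disturbs at most $\sqrt k$ cells, so the overstatement is at most $\alpha$.

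The charge must leave out the error that $S$ has already made. Otherwise the two factors $\alpha$ would multiply. For $a\in S$ and $\rho\ge0$, we therefore define
$$v_{a,\rho}(u)=\begin{cases}(\rho-2d(u,S))_+&\text{if }\sigma(u)=a,\\0&\text{otherwise,}\end{cases}\qquad\qquad h_a(\rho)=f(v_{a,\rho}). \tag{5}$$
Each $h_a$ is continuous and nondecreasing, with $h_a(0)=0$ and $h_a(D)\le f(D\mathbf 1)$.

**Lemma 12.** *Let $S\subseteq X$ be nonempty, with $|S|\le k+\sqrt k$.*

*(a) For every norm $f$ and every nonempty $F\subseteq S$,*
$$f(d_F)\le17f(d_S)+8\sum_{a\in S}h_a\big(d(a,F)/8\big).$$

*(b) For every set $C\subseteq X$ of $k$ centers, there is a nonempty $C'\subseteq S$ with $|C'|\le k$ such that, for every $p$-concave $f$,*
$$\sum_{a\in S}h_a(d(a,C'))\le2\alpha f(d_C).$$

*Proof.* (a) If $\sigma(u)=a$, then
$$d(u,F)\le d(u,S)+d(a,F)\le17\,d(u,S)+8\big(d(a,F)/8-2d(u,S)\big)_+ .$$
Thus $d_F\le17d_S+8\sum_av_{a,\,d(a,F)/8}$. Apply monotonicity and subadditivity.

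(b) Extend $\sigma(C)$ to a set $C'\subseteq S$ of size $\min(k,|S|)$. Let $\sigma(u)=a$, and let $c\in C$ be nearest to $u$. Since $d(c,\sigma(c))\le d(c,a)$,
$$d(a,C')\le d(a,c)+d(c,\sigma(c))\le2d(a,c)\le2d(u,S)+2d(u,C).$$
Hence $v_{a,\,d(a,C')}\le2d_C$ on the cell of $a$. These vectors have disjoint supports, and they vanish for $a\in C'$. So at most $\sqrt k$ of them are nonzero, and Lemma 3(b) gives the claim. ∎

### 4.2 Learning on two time scales

An *outer* learner maintains the shortlist, and we call its epochs *phases*. An *inner* learner chooses from the shortlist and is restarted in every phase. We make the phases long enough to pay for the restarts. Set
$$\epsilon'=\frac1{5k},\qquad H'=2kG+5\gamma k^2D,\qquad \beta=45k^2H'\ln(800k^4),$$
$$A=33\beta+2\gamma kD,\qquad \epsilon=\frac1{4\sqrt k},\qquad H=\frac A\epsilon .$$
Here $\beta$ bounds the additive term of Lemma 8 for $\mathcal L(S,\epsilon',H')$ whenever $|S|\le2k$.

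**Algorithm 1.** Start the outer learner $\mathcal L(X,\epsilon,H)$, with fractional clustering $y$. In round $t$:

1. If a phase begins, draw $S=\mathrm{Round}(y,\epsilon)$. Start a new inner learner $\mathcal L(S,\epsilon',H')$, with fractional clustering $y'$.
2. If an inner epoch begins, draw $F=\mathrm{Round}(y',\epsilon')$ in the metric space $S$.
3. Play $F$, and receive the oracle for $f_t$.
4. Give the inner learner the complaint built from the penalties (5) with $f=f_t$.
5. Give the outer learner the linear complaint of $f_t$.

*Proof of Theorem 11.* Theorem 5 gives $|S|\le k+\sqrt k\le2k$ and $|F|\le k$. Inner complaints have weight at most $2kG\le H'$, and outer complaints have weight at most $G\le H$. So the algorithm is well defined. A round uses $O(k^2)$ oracle calls and $\mathrm{poly}(n)$ other operations.

The outer learner never sees a random draw, so the phases and the vectors $y$ are deterministic. Given $S$, the inner epochs and the vectors $y'$ of that phase are deterministic too.

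Fix $I$, and let $C$ attain $\mathrm{OPT}(I)$. We write $\mathrm{frac}$ for the outer learner and $\mathrm{frac}'$ for the inner one.

*One phase.* Let $J$ be a nonempty intersection of $I$ with a phase, and condition on the shortlist $S$ of that phase. By Lemma 12(a) and (3), each $t\in J$ satisfies
$$\mathbb E[f_t(d_F)\mid S]\le17f_t(d_S)+32\,\mathrm{frac}'_t .$$

Within $J$, the centers can change only in its first round or just after an inner epoch ends. By Lemma 8 and $\gamma kD\le\epsilon'H'$, movement costs at most $2\gamma kD+\mathrm{frac}'(J)$.

Next apply Lemma 8 with the set $C'$ from Lemma 12(b), which is the same for all $t\in J$. Together with (2), this gives
$$\mathrm{frac}'(J)\le8\alpha\sum_{t\in J}f_t(d_C)+\beta .$$
Combining the three bounds,
$$\mathbb E\Big[\sum_{t\in J}\mathrm{cost}_t\,\Big|\,S\Big]\le17\sum_{t\in J}f_t(d_S)+264\,\alpha\sum_{t\in J}f_t(d_C)+A. \tag{6}$$

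*All phases.* Since $(4\epsilon)^{-(1-1/p)}=\alpha$, Corollary 7 and (4) give $\mathbb Ef_t(d_S)\le32\alpha\,\mathrm{frac}_t$. By Lemma 8 and $\epsilon H=A$, at most $2+\mathrm{frac}(I)/A$ phases meet $I$. Taking expectations in (6) and summing over these phases,
$$\mathbb E\sum_{t\in I}\mathrm{cost}_t\le545\,\alpha\,\mathrm{frac}(I)+264\,\alpha\,\mathrm{OPT}(I)+2A .$$

For the outer learner, Lemma 8 and (4) give
$$\mathrm{frac}(I)\le4\,\mathrm{OPT}(I)+144Ak^2\ln(256k^2n).$$
The theorem follows, since $4\cdot545+264=2444$ and $A=O\big(k^3(G+\gamma kD)\log(2k)\big)$. ∎

**Corollary 13.** *(a) For $\ell_p$ costs with at most $r$ clients per round, ratio $O(\min\{r,\sqrt k\}^{1-1/p})$ is achievable in polynomial time, with moving costs.*

*(b) Theorem 11 also holds against a sequence of placements that changes $m$ times, with the additive term multiplied by $m+1$.*

*Proof.* For (a), use Theorem 11 if $r\ge\sqrt k$. Otherwise apply Theorem 9 to the $\ell_1$ costs, and use $\|v\|_p\le\|v\|_1\le r^{1-1/p}\|v\|_p$. For (b), apply Theorem 11 to each interval on which the placement is constant. ∎

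## 5 A matching lower bound

The exponent in Theorem 11 cannot be improved, even if movement is free and the norm is the same in every round.

**Theorem 14.** *Let $1<p\le\infty$, $Q\ge2$, $L=\ln(2Q)$ and $z=\lfloor\sqrt{kL}\rfloor$. Let $X$ consist of $n=k+z$ points at mutual distance $1$. Consider a randomized learner that plays $T$ rounds and makes at most $Q-T$ oracle calls. There is a $p$-concave norm $f$ with $f(\mathbf 1)\le n$, and an oracle for it, such that when $f_t=f$ for all $t$,*
$$\mathbb E\sum_{t=1}^Tf(d_{C_t})\ge\frac{Tz}2\qquad\text{and}\qquad \mathrm{OPT}([1,T])\le Tz\Big(\frac{36L}{k}\Big)^{(1-1/p)/2}.$$

*Proof.* Let $q$ satisfy $1/p+1/q=1$. For a set $Z\subseteq X$ of size $z$, define
$$W_0=\Big\{w\in[0,1]^X:\sum_{u\in X}w_u^q\le z\Big\},\qquad W_Z=\Big\{w\in W_0:\sum_{u\in Z}w_u^q\le3L\Big\}.$$
Let $f_0(v)=\max_{w\in W_0}\langle w,v\rangle$ and $f_Z(v)=\max_{w\in W_Z}\langle w,v\rangle$. Both are norms with value at most $n$ at $\mathbf 1$.

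*The norms are $p$-concave.* This is automatic for $p=\infty$, so let $p<\infty$. Let $f$ be either norm and $W$ its defining set. Given $v_1,\dots,v_m\ge0$, take maximizers $w_i\in W$. Choose $\lambda_i\ge0$ with $\sum_i\lambda_i^q=1$ and $\sum_i\lambda_if(v_i)=(\sum_if(v_i)^p)^{1/p}$. The constraints of $W$ are linear in $w^q$, so the vector $w=(\sum_i\lambda_i^qw_i^q)^{1/q}$ lies in $W$. Hölder's inequality in each coordinate gives
$$\sum_i\lambda_i\langle w_i,v_i\rangle\le\Big\langle w,\big(\textstyle\sum_iv_i^p\big)^{1/p}\Big\rangle\le f\Big(\big(\textstyle\sum_iv_i^p\big)^{1/p}\Big).$$

*The optimum is small.* The centers $X\setminus Z$ have distance vector $\mathbf 1_Z$. By Hölder's inequality and $z\ge\sqrt{kL}/2$,
$$f_Z(\mathbf 1_Z)\le z\,(3L/z)^{1/q}\le z\,(36L/k)^{1/(2q)} .$$

*The learner does not find $Z$.* Fix an oracle for $f_0$ that returns a maximizer $w_0(v)\in W_0$. The oracle for $f_Z$ returns $w_0(v)$ whenever this vector lies in $W_Z$, in which case it is also a maximizer over $W_Z$. Otherwise it returns some fixed maximizer over $W_Z$.

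Choose $Z$ uniformly at random, and fix $w\in W_0$. By Hoeffding [12, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Using $e^x\le1+2x$ on $[0,1]$, we get
$$\mathbb E\exp\Big(\sum_{u\in Z}w_u^q\Big)\le(1+2z/n)^z\le e^{2L}.$$
Markov's inequality then gives $\Pr[w\notin W_Z]\le e^{-L}=1/(2Q)$.

Fix the learner's coins and run it against $f_0$. Collect all the oracle answers, together with the $T$ vectors $\mathbf 1_{X\setminus C_t}$. These are at most $Q$ members of $W_0$, and they do not depend on $Z$. With probability at least $1/2$, all of them lie in $W_Z$.

In that event, the run against $f_Z$ is identical to the run against $f_0$. Each round then costs at least $\langle\mathbf 1_{X\setminus C_t},\mathbf 1_{X\setminus C_t}\rangle=z$. Averaging over the coins, some fixed $Z$ forces expected cost at least $Tz/2$. ∎

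**Corollary 15.** *Suppose a learner for $p$-concave norms, with $\gamma=0$, makes $\mathrm{poly}(n,G,D,T)$ oracle calls in $T$ rounds. Suppose also that its additive term is $\mathrm{poly}(n,G,D)\cdot T^{1-\delta}$ for a fixed $\delta>0$. Then its ratio is $\Omega\big((k/\log k)^{(1-1/p)/2}\big)$.*

*Proof.* The claim is trivial for $p=1$. For $p>1$, choose $T=k^{O(1)}$ so that the additive term is at most $T/4$ whenever $n\le2k$, $G=2k$ and $D=1$. On such instances we may take $Q=k^{O(1)}$. Then $L=O(\log k)$, and $z\le k$ for large $k$. By Theorem 14, the ratio is at least $\frac14\big(k/(36L)\big)^{(1-1/p)/2}$. ∎

## 6 Conclusion

For $p$-concave norms given by an oracle, the best ratio of an efficient online clustering algorithm is $k^{(1-1/p)/2}$, up to a factor $O(\sqrt{\log k})$. This holds whether or not movement is charged. Faithful rounding supplies a shortlist that serves groups not yet seen, and a second learner removes the surplus at a loss that adds to the first.

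Two questions remain. For explicit $\ell_p$ costs with $p>1$, the optimal exponent is open. We have also made no attempt to optimize the constants, or the power of $k$ in the additive term. For $p=1$, the reduction of Kakade, Kalai and Ligett [13] turns any offline ratio into an online one when movement is free. It would be interesting to keep that exact ratio with paid movement and an additive term like ours.
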